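\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{The Cost of Visibility on Long Stars: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{cops-and-robber} (CR) game, the \emph{cost of visibility} (COV) is the factor by which the optimal expected capture time grows when the robber cannot be seen. Kehagias, Mitsche and Pra{\l}at found that, for a \emph{drunk} (randomly walking) robber on a star with a fixed number $N\geq2$ of rays, the COV tends to $2N-3+2/N$ as the common length $M$ of the rays grows. Their argument evaluates and compares several families of search strategies. We give a short proof which needs no such comparison, applies to all strategies, and yields the error term $O(M^{-1/3})$. We first replace the drunk robber by a stationary one, and then use a known counting argument for the \emph{minimum latency} problem. We also include brief proofs of the three accompanying results on ordinary stars, one of them with a corrected formula.
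\end{abstract}

\section{Introduction}

The \emph{cops-and-robber} (CR) game \cite{NW} is a basic model of pursuit on a graph. Kehagias, Mitsche and Pra{\l}at \cite{KMP} measured the value of seeing the robber by the \emph{cost of visibility} (COV), the ratio of the invisible to the visible capture time. Their main result concerns a \emph{drunk} robber, who follows a random walk, on the \emph{long star} $S_{N,M}$ with $N$ rays of length $M$. It states that, for fixed $N\geq2$ and $M\rightarrow\infty$, the COV is
\begin{equation}
H_{d}(S_{N,M})=(1+o(1))\frac{(2N-1)(N-1)+1}{N}\geq2N-3,\label{main}
\end{equation}
and so can be arbitrarily large \cite[Theorem 4.3]{KMP}.\footnote{Theorem numbers in \cite{KMP}, and our comments on that paper, refer to the arXiv version of February 2014.}

The only earlier argument for (\ref{main}) known to us is the original one. It computes the capture time ray by ray for three families of cop strategies, optimizes over the starting point, and keeps the best outcome. Other strategies, such as those which leave several rays partly explored, are not treated. In the current paper this case analysis is replaced by two observations which hold for \emph{every} walk of the cop. First, up to a small error, the cop needs as long to catch the robber as to reach a random node. Second, a closed walk through $k+1$ nodes of a tree has length at least $2k$. They give
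\[
H_{d}(S_{N,M})=(1+o(1))\,\frac{n-\max_{x}\mu(x)}{\min_{x}\mu(x)},
\]
where $n$ is the number of nodes and $\mu(x)$ is the mean distance from $x$. The maximum is attained at a leaf and the minimum at the center, and (\ref{main}) follows.

Several ingredients come from earlier work. Kehagias and Pra{\l}at \cite{KP} used the small displacement of a drunk robber to express visible capture times by mean distances. Small displacement is also used in \cite{KMP}, from which we take the cop strategies for our upper bounds. The optimality of depth-first search for the \emph{minimum latency} problem on unweighted trees is due to Minieka \cite{Min}, and the closed-walk proof which we reproduce is due to Blum et al.\ \cite[Section 2.1]{Blum}; see also \cite{AL}. Our contribution is the reduction of the CR problem to that one (Lemma \ref{still}). Further results on drunk robbers appear in \cite{KMP2,KW}.

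Section \ref{prelim} fixes the notation and the rules. Section \ref{visit} proves the two observations. In Section \ref{cov} we deduce (\ref{main}) and then, independently, treat the other three COV theorems of \cite{KMP}. Section \ref{concl} concludes.

\section{Preliminaries\label{prelim}}

\subsection{Notation}

\begin{enumerate}
\item $G=(V,E)$ is a connected graph with $n$ nodes and distance $d$. The \emph{mean distance} from $x$ is $\mu(x)=\frac{1}{n}\sum_{v\in V}d(x,v)$.

\item $S_{N,M}$ is the tree obtained by attaching $N$ paths (\emph{rays}) of $M$ nodes each to a \emph{center} $0$. It has $n=NM+1$ nodes.

\item We write $a\wedge b=\min\{a,b\}$. Constants implied by $O(\cdot)$ depend on $N$ only; in particular, they do not depend on the cop's strategy.
\end{enumerate}

\subsection{The CR Games}

All our graphs are trees or cliques, so the games are played with one cop. In turn $0$ the cop chooses a node, and then the robber is placed at a node $Y_{0}$. In each turn $t\geq1$ the cop moves along an edge or stays, and then so does the robber, ending at $Y_{t}$. As in \cite{KMP2,KP}, the \emph{capture time} $T$ is the first turn in which the two share a node, after the move of either player.

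An \emph{adversarial} robber sees the cop and tries to maximize $E(T)$. A \emph{drunk} robber starts at a uniformly random node and always steps to a uniformly random neighbor. The cop, who may randomize, minimizes $E(T)$. The optimal values are $ct(G)$ and $dct(G)$ for a visible adversarial and drunk robber respectively, and $ct_{i}(G)$ and $dct_{i}(G)$ for invisible ones.

\begin{definition}
The \emph{adversarial} and \emph{drunk costs of visibility} are $H_{a}(G)=ct_{i}(G)/ct(G)$ and $H_{d}(G)=dct_{i}(G)/dct(G)$. Their \emph{edge} versions $\overline{H}_{a}(G)$ and $\overline{H}_{d}(G)$ are the same ratios for the line graph of $G$.
\end{definition}

We regard the drunk robber's whole trajectory $Y_{0},Y_{1},\ldots$ as drawn in advance and continuing past capture. If he is invisible, the cop learns nothing except that the game is still going on. A cop strategy is then just a walk, possibly random, chosen independently of this trajectory.

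\section{Capture Time and Visiting Times\label{visit}}

In this section $G=S_{N,M}$, $r=\lceil n^{2/3}\rceil$, the robber is drunk, and the cop starts at a fixed node $x$.

Cut $G$ at $0$ and at $x$ into at most $N+1$ paths. Call a node $v$ \emph{deep} if it is at distance more than $r$ from both ends of its path. All but $O(r)$ nodes are deep. For deep $v$, let $v^{-}$ and $v^{+}$ be the two nodes at distance $r$ from $v$, with $v^{-}$ the one closer to $x$. The maps $v\mapsto v^{-}$ and $v\mapsto v^{+}$ are shifts within the interiors of the paths, so both are injective.

Call the robber \emph{calm} if $Y_{0}$ is deep and $Y_{t}$ lies strictly between $Y_{0}^{-}$ and $Y_{0}^{+}$ for all $t\leq2n$. Until he reaches one of these two nodes, a robber starting at a deep node moves like a simple random walk $Z_{t}$ on $\mathbb{Z}$ with $Z_{0}=0$. Kolmogorov's maximal inequality \cite[Section 2.5]{Dur} gives $\Pr(\max_{t\leq m}|Z_{t}|\geq r)\leq m/r^{2}$. Hence
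\begin{equation}
\Pr(\text{the robber is not calm})\leq\frac{O(r)}{n}+\frac{2n}{r^{2}}=O\left(\frac{r}{n}\right).\label{calm}
\end{equation}
Thus non-calm robbers contribute only $O(r)$ to the expectation of any quantity of size $O(n)$.

Now fix a deterministic cop walk from $x$. The \emph{visiting time} $\tau(v)$ is the first turn in which the cop is at $v$, or $2n$ if he has not been there by turn $2n$. Let $\overline{\tau}=\frac{1}{n}\sum_{v\in V}\tau(v)$.

\begin{lemma}
\label{still}For every cop walk, $E(T\wedge2n)=\overline{\tau}+O(r)$.
\end{lemma}

\begin{proof}
Up to turn $2n$, the cop cannot meet a calm robber without first visiting $Y_{0}^{-}$. Nor can he reach $Y_{0}^{+}$ without meeting him, since players who move one at a time cannot pass each other on a path. So, for a calm robber,
\begin{equation}
\tau(Y_{0}^{-})\leq T\wedge2n\leq\tau(Y_{0}^{+}).\label{sandwich}
\end{equation}
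Taking expectations and using (\ref{calm}), we get
\[
\frac{1}{n}\sum_{v\text{ deep}}\tau(v^{-})-O(r)\leq E(T\wedge2n)\leq\frac{1}{n}\sum_{v\text{ deep}}\tau(v^{+})+O(r).
\]
By injectivity, each of the two sums is $\sum_{v\in V}\tau(v)$ with $O(r)$ terms omitted, and every term is at most $2n$.
\end{proof}

\medskip
A \emph{sweep} starts at a leaf, goes to the center, and then goes to the end of each remaining ray and back, without pausing. It visits every node and finishes at the center in turn $(2N-1)M<2n$.

\begin{lemma}[\cite{Blum,Min}]
\label{latency}For every cop walk from $x$ we have $\overline{\tau}\geq n-1-\mu(x)$, with equality if the walk begins with a sweep.
\end{lemma}

\begin{proof}
List the nodes as $v_{0},\ldots,v_{n-1}$ in order of first visit, with unvisited nodes last. We claim that
\[
\tau(v_{k})+d(x,v_{k})\geq2k.
\]
This is clear if $\tau(v_{k})=2n$. Otherwise, stop the cop on his first arrival at $v_{k}$ and send him straight back to $x$. The left side is the length of this closed walk. The walk covers a subtree with $k$ edges and crosses each of them at least twice; in the case of a sweep, exactly twice. Averaging over $k=0,\ldots,n-1$ finishes the proof.
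\end{proof}

\section{The Cost of Visibility\label{cov}}

\subsection{The Node Games}

We can now prove the main theorem.

\begin{theorem}
\label{long}For fixed $N\geq2$ and $M\rightarrow\infty$,
\[
H_{d}(S_{N,M})=\frac{(2N-1)(N-1)+1}{N}+O(M^{-1/3}).
\]
In particular, $H_{d}(S_{N,M})\geq2N-3$ for all sufficiently large $M$.
\end{theorem}

\begin{proof}
A step away from the center brings us closer to at most $M$ nodes and farther from all the others, of which there are more than $M$. So $\mu$ is smallest at $0$ and largest at a leaf $\ell$. The mean distance from $\ell$ is $M/2+O(1)$ on its own ray and $3M/2+O(1)$ on every other ray, so
\[
\mu(0)=\frac{M}{2}+O(1),\qquad\mu(\ell)=\frac{M}{2}\cdot\frac{3N-2}{N}+O(1).
\]

\noindent\underline{\textbf{(i) The visible robber}}. A cop starting at $x$ needs at least $d(x,Y_{0})-r$ turns to meet a calm robber. By (\ref{calm}), every strategy therefore has $E(T)\geq\mu(0)-O(r)$. Conversely, let the cop start at $0$ and walk down the robber's ray. Then $T\leq M$ always, and $T\leq d(0,Y_{0})+r$ if the robber is calm. Hence
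\[
dct(S_{N,M})=\mu(0)+O(r).
\]

\noindent\underline{\textbf{(ii) The invisible robber}}. By Lemmas \ref{still} and \ref{latency}, every cop walk, and so by averaging every randomized strategy, satisfies
\[
E(T)\geq E(T\wedge2n)\geq n-\mu(\ell)-O(r).
\]
Conversely, let the cop make a sweep and afterwards keep going to the end of an independent, uniformly random ray and back. The same lemmas give $E(T\wedge2n)=n-\mu(\ell)+O(r)$. By (\ref{sandwich}), a calm robber is caught during the sweep. Given any other robber trajectory, each later excursion takes $2M$ turns and succeeds with probability at least $1/N$, because it suffices to pick the ray which the robber is on. The excursions thus last at most $2MN$ turns in expectation, and
\[
E(T)-E(T\wedge2n)\leq2MN\cdot\Pr(\text{the robber is not calm})=O(r).
\]
Hence
\[
dct_{i}(S_{N,M})=n-\mu(\ell)+O(r).
\]

\noindent\underline{\textbf{(iii) The ratio}}. Since $n=NM+1$ and $r=O(M^{2/3})$,
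\[
H_{d}(S_{N,M})=\frac{n-\mu(\ell)+O(r)}{\mu(0)+O(r)}=2N-\frac{3N-2}{N}+O(M^{-1/3}).
\]
The main term equals $\frac{(2N-1)(N-1)+1}{N}$ and exceeds $2N-3$ by $2/N$.
\end{proof}

\medskip
The remaining COV theorems of \cite{KMP} concern the ordinary star $S_{N,1}$. The two adversarial ones already have short proofs in \cite{KMP2,KMP}, which we restate for completeness. The first is \cite[Theorem 4.2]{KMP}.

\begin{theorem}
If $N\geq1$, then $H_{a}(S_{N,1})=N$.
\end{theorem}

\begin{proof}
Clearly $ct(S_{N,1})=1$, and the case $N=1$ is trivial. For $N\geq2$, let the cop start at $0$ and inspect the leaves in uniformly random order, returning to $0$ each time. A robber who enters $0$ is caught no later than the cop's next move. So a robber starting at the $j$-th leaf of this order is caught by turn $2j-1$, and the mean of $1,3,\ldots,2N-1$ is $N$. Conversely, let the robber stay forever at a uniformly random leaf other than the cop's starting node. The cop reaches these leaves no earlier than in turns $1,3,\ldots,2N-1$ if he starts at $0$, and $2,4,\ldots,2N-2$ otherwise. Both lists have mean $N$.
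\end{proof}

\subsection{The Edge Games}

The line graph of $S_{N,1}$ is the clique $K_{N}$. The adversarial result is \cite[Theorem 4.5]{KMP}.

\begin{theorem}
If $N\geq2$, then $\overline{H}_{a}(S_{N,1})=N-1$.
\end{theorem}

\begin{proof}
Clearly $ct(K_{N})=1$. A cop who always jumps to a uniformly random other node succeeds with probability at least $1/(N-1)$ in each turn $t\geq1$, whatever happened before. A robber who always picks a uniformly random node not occupied by the cop keeps this probability at most $1/(N-1)$. Hence $ct_{i}(K_{N})=N-1$.
\end{proof}

\medskip
For the drunk robber, \cite[Theorem 4.6]{KMP} gives the value $N(N-1)/(2N-3)$. This needs a correction: it equals $2$ for $N=2$, although on $K_{2}$ the cop always knows where the robber is. The growth rate $N/2+O(1)$ is not affected.

\begin{theorem}
If $N\geq2$, then $\overline{H}_{d}(S_{N,1})=\dfrac{N^{2}-2N+2}{2(N-1)}$.
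\end{theorem}

\begin{proof}
The value for $N=2$ is $1$, as just noted, so let $N\geq3$. Every strategy has $\Pr(T>0)=\frac{N-1}{N}$, and a visible robber can be caught by turn $1$, so $dct(K_{N})=\frac{N-1}{N}$.

Fix a cop walk $x_{0},x_{1},\ldots$\,. For $t\geq1$ let $a_{t}$ be the probability that the robber is still free just after the cop's move in turn $t$. Then $\Pr(T>t)=\frac{N-2}{N-1}a_{t}$. To remain free the robber needs $Y_{t}\notin\{x_{t},x_{t+1}\}$ for each $t$, so
\[
a_{1}\geq\frac{N-2}{N},\qquad a_{t+1}\geq\left(1-\frac{2}{N-1}\right)a_{t}.
\]
Equality holds throughout if the cop alternates between two nodes, since a free robber is then at neither of them. Summing the geometric series,
\[
dct_{i}(K_{N})=\frac{N-1}{N}+\frac{N-2}{N-1}\cdot\frac{N-2}{N}\cdot\frac{N-1}{2}=\frac{N^{2}-2N+2}{2N}.
\]
Dividing by $dct(K_{N})$ gives the result.
\end{proof}

\section{Conclusion\label{concl}}

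On a long star with a fixed number $N\geq2$ of rays, both drunk capture times are determined, up to $O(M^{2/3})$, by the mean distance $\mu$. A cop who sees the robber needs time $\min_{x}\mu(x)$ and achieves it from the center. A cop who does not needs time $n-\max_{x}\mu(x)$ and achieves it from a leaf. The constant in (\ref{main}) is the limiting ratio of these two quantities. Together with the results on ordinary stars, this shows that all four costs of visibility are unbounded.

\end{document}
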